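# How Many Populations Must Be Selected? Unit Selection with Shared Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Pearl use a causal diagram to bound the benefit function of each population separately. When the diagram makes a mechanism common to all populations, selecting several of them can guarantee more than the tight bound of any one. We determine how large this improvement can be and how many populations it requires. The setting is a binary treatment, a binary outcome, a $k$-valued mediator and no unobserved confounding.

For a partial mediator with a shared mechanism, which is the diagram of Li and Pearl's drug example, selecting at most $d$ populations loses at most $\frac{|\sigma|}{4}\rho\left(\frac{\ln k}{d}\right)$ in guaranteed benefit. Here $\sigma$ is the usual contrast of the benefit vector, and $\rho$ is the inverse of the binary rate–distortion function on the correlation scale. A construction attains this entire curve asymptotically. In particular, the diagram can nearly identify the benefit of the whole while adding almost nothing about any $0.99\log_2k$ populations. For a pure mediator with a shared outcome mechanism and $\sigma<0$, the worst-case number of populations needed at a fixed tolerance is instead $\Theta(k)$.

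## Introduction

A company offering a discount, or a manufacturer deciding who should receive a drug, wants to reach the people whose outcome the action would change. These people cannot be recognized from records, because each person is observed under only one treatment. The unit selection problem (Li and Pearl 2019) assigns a payoff to each response type and asks for the population with the largest average payoff. Data usually determine this payoff only up to an interval.

Building on Tian and Pearl (2000) and Mueller, Li, and Pearl (2022), Li and Pearl (2022) narrowed the interval using covariates and mediators. Mediator bounds on the probability of causation were also studied by Murtas, Dawid, and Musio (2017). More recently, Demuru, Musio, and Dawid (2026) gave tight bounds for a binary partial mediator. Xie and Li (2026) combined a mediator with back-door covariates, imposing independence constraints within each stratum. For a related estimand, Tofighi (2026) obtained tight bounds by optimal transport within strata and averaged the endpoints. These recent bounds do not link the mechanisms of different populations. For average treatment effects, Qi and Xiong (2026) studied how tight bounds from separate environments fail to compose.

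Suppose that a drug acts partly through blood pressure. Age and gender affect who takes the drug and who recovers, but not how blood pressure responds. This is the diagram of the drug example of Li and Pearl (2022, Figure 4). The manufacturer computes tight bounds for every group of patients and finds that each group might produce a loss. It may still be certain to gain by treating them all. The reason is that the worst cases of different groups may require different blood pressure mechanisms, whereas the diagram permits only one.

This paper gives the limit of that improvement. For the drug diagram, we bound what is lost by selecting only $d$ populations and show that the bound is asymptotically exact at every positive ratio of $\ln k$ to $d$. We then treat the other mediator diagrams of Li and Pearl, and determine the order of the number of populations needed in all cases but one.

## Preliminaries

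Let $X\in\{x,x'\}$ be the treatment, $Y\in\{y,y'\}$ the outcome, and $Z$ a mediator with $k$ values. The finitely many values $c$ of the characteristics $C$ are called populations. Let $(\beta,\gamma,\theta,\delta)$ be the benefits of selecting a complier, an always-taker, a never-taker and a defier. Li and Pearl (2022) write the benefit function as

$$f(c)=W(c)+\sigma\,\mathrm{PNS}(c),$$

where

$$\begin{aligned}
\mathrm{PNS}(c)&=P(y_x,y'_{x'}|c),\qquad \sigma=\beta-\gamma-\theta+\delta,\\
W(c)&=(\gamma-\delta)P(y_x|c)+\delta P(y_{x'}|c)+\theta P(y'_{x'}|c).
\end{aligned}$$

We assume $\sigma\ne0$, since otherwise $f$ is identified.

Their mediator diagrams contain $X\to Z\to Y$, with optional arrows out of $C$. The arrow $C\to X$ will not matter. Three cases are central here.

| Diagram | Mediator | $X\to Y$ | $C\to Z$ | $C\to Y$ | Shared mechanism |
|---|---|---|---|---|---|
| (a), the drug example | partial | yes | no | yes | that of $Z$ |
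| (b) | pure | no | no | yes | that of $Z$ |
| (c) | pure | no | yes | no | that of $Y$ |

The *data* are the conditional probability tables of the diagram. A *model* is a structural causal model that respects the diagram, has mutually independent exogenous variables, and produces these tables.

A *selection* $w$ is a probability distribution on populations, where $w(c)$ is the share of selected individuals taken from $c$. Its *guaranteed benefit* is the tight lower bound

$$B(w)=\inf_{\text{models}}\ \sum_c w(c)f(c).$$

Let $B_d$ be the maximum of $B(w)$ over selections supported on at most $d$ populations, and let $B_*$ be the unrestricted maximum. Bounds on individual populations, however tight, certify at most $B_1$, and so do their weighted averages.

For $0<\varepsilon<1$, let $D(k,\varepsilon)$ be the least $d$ such that $B_*-B_d\le\varepsilon|\sigma|/4$ for all data with a $k$-valued mediator and any number of populations.

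Entropies use natural logarithms. For $0\le r\le1$, put

$$\Psi(r)=\frac{1+r}{2}\ln(1+r)+\frac{1-r}{2}\ln(1-r).$$

This is the rate–distortion function of a fair coin at distortion $(1-r)/2$ (Shannon 1959). It increases from $0$ to $\ln2$ and satisfies $\Psi(r)\ge r^2/2$. Define $\rho(t)=\Psi^{-1}(t)$ for $t\le\ln2$, and $\rho(t)=1$ for $t>\ln2$.

## Selection Criteria with Shared Mechanisms

All proofs are in the appendix.

### Causal Diagram with a Shared Mediator Mechanism

The first theorem holds for every $k$ and $d$ and does not depend on the number of populations.

**Theorem 1.** *Let the diagram be (a), or (b) with $\sigma>0$. Let $H\le\ln k$ be the smaller of the entropies of $P(Z|x)$ and $P(Z|x')$. If $\hat w$ is the empirical distribution of $d$ independent draws from a selection $w$, then*

$$0\le B(w)-E\,B(\hat w)\le\frac{|\sigma|}{4}\,\rho\!\left(\frac Hd\right).$$

*In particular, $B_*-B_d\le\frac{|\sigma|}{4}\rho(H/d)$.*

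In these cases $B_*$ has a second meaning. It is the tight lower bound on $\max_c f(c)$, the optimal value of the original unit selection problem (Lemma 6). Thus tight bounds for single populations can be improved by at most $|\sigma|/4$.

Sampling is a standard way to find sparse strategies (Althöfer 1994; Lipton and Young 1994), and the information argument of Russo and Zou (2016) and Xu and Raginsky (2017) yields $\sqrt{2H/d}$ in place of $\rho(H/d)$. Our proof starts from that argument. The exact curve comes from an inequality for $2\times2$ tables with equal margins (Lemma 7). The next theorem shows that this curve cannot be lowered at any point.

**Theorem 2.** *Let the diagram be (a) or (b). Fix $t>0$, $0<r<\rho(t)$ and $\eta>0$. For all sufficiently large $d$ and every $k\ge e^{td}$, there are data with a $k$-valued mediator, $d^2$ populations, and $P(y_x|c)=P(y_{x'}|c)=\frac12$ for all $c$, such that:*

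1. *For each population, the tight bounds on $\mathrm{PNS}(c)$ are $[0,\frac12]$.*
2. *For any $d$ populations, every vector in $[\frac{1-r}{4},\frac{1+r}{4}]^d$ is their vector of PNS values in some model.*
3. *In every model, the average of $\mathrm{PNS}(c)$ over all populations is within $\eta$ of $\frac14$.*

*Consequently, $B_*-B_d\ge|\sigma|(r/4-\eta)$.*

When $t\ge\ln2$, we may take $r$ arbitrarily close to $1$. Any $d$ populations then range over almost the whole box $[0,\frac12]^d$, which is their range when the mediator is ignored. Yet the benefit of all populations together is almost identified.

**Corollary 3.** *In diagram (a), or (b) with $\sigma>0$, for fixed $0<\varepsilon<1$ and $k\to\infty$,*

$$D(k,\varepsilon)=(1+o(1))\,\frac{\ln k}{\Psi(\varepsilon)}.$$

For large $k$, the worst-case loss stays near its maximum $|\sigma|/4$ until $d$ reaches about $\log_2k$. Halving it takes about $5.3\log_2k$ populations.

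### Causal Diagram with a Shared Outcome Mechanism

If the outcome mechanism is shared instead, exponentially more populations can be necessary.

**Theorem 4.** *In diagram (c) with $\sigma<0$, all data satisfy*

$$B_*-B_d\le|\sigma|\min\left\{\tfrac14,\ 2(k/d)^{1/4}\right\}.$$

*Conversely, for each $0<\varepsilon<1$ there is $\alpha>0$ such that, for all sufficiently large $k$, some data have $B_*-B_d>\varepsilon|\sigma|/4$ for every $d\le\alpha k$. Hence $D(k,\varepsilon)=\Theta(k)$ for fixed $\varepsilon$.*

The construction uses sparse graphs that are locally almost bipartite but have no large cut. Such graphs are familiar from integrality gaps for Max-Cut (Schoenebeck, Trevisan, and Tulsiani 2007).

### The Remaining Diagrams

**Proposition 5.** *For fixed $0<\varepsilon<1$, the quantity $D(k,\varepsilon)$ is as follows.*

| Among $Z$ and $Y$, $C$ points to | Partial mediator, or pure with $\sigma>0$ | Pure mediator with $\sigma<0$ |
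|---|---|---|
| both or neither | $1$ | $1$ |
| $Z$ only | $1$ | $\Theta(k)$ |
| $Y$ only | $(1+o(1))\ln k/\Psi(\varepsilon)$ | $\Omega(\ln k)$ and $O(k\ln k)$ |

## Example

### Two Groups of Patients

The effect already changes decisions with two populations and a binary mediator. Take diagram (a) and the benefit vector $(1,-1,-1,-1)$ of Li and Pearl's drug example, so that $f(c)=2\,\mathrm{PNS}(c)-1$. In both groups, blood pressure (BP) is low with probability $0.75$ under the drug and $0.5$ without it. The recovery rates are:

| | Drug, low BP | Drug, high BP | No drug, low BP | No drug, high BP |
|---|---|---|---|---|
| $c_1$ | 1 | 0 | 0.6 | 0 |
| $c_2$ | 1 | 0 | 0 | 0.6 |

For either group, Li and Pearl's partial mediator theorem gives $[-0.1,\,0.4]$, and the tight bounds are $[-0.1,\,0.2]$. Neither group can be selected without risking a loss. Selecting equally many patients from the two groups has benefit exactly $0.05$ in every model. The calculation is in the appendix.

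## Discussion

Under the structural reading of the diagram, omitting $C\to Z$ makes the pair $(Z_x,Z_{x'})$ independent of $C$. This is stronger than the observable statement $P(z|x,c)=P(z|x)$, and it must be justified by subject knowledge. An analyst who accepts only the observable statement should keep both arrows out of $C$, in which case one population suffices.

Our constructions contain zero probabilities, but the lower bounds on $B_*-B_d$ do not depend on them. A model can be adapted to nearby tables by changing each response on an event of small probability. Hence $B_*$ and $B_d$ are continuous in the tables, and strictly positive data come arbitrarily close to the same gaps.

The order of $D(k,\varepsilon)$ in diagram (b) with $\sigma<0$ remains open.

## Conclusion

In the mediator diagrams of Li and Pearl, tight bounds for each population need not capture all the benefit that the diagram guarantees. In their drug diagram, the further improvement is at most $|\sigma|/4$, and the worst-case part missed by $d$ populations is asymptotically $\frac{|\sigma|}{4}\rho(\ln k/d)$. With a pure mediator, a shared outcome mechanism and $\sigma<0$, a number of populations linear in $k$ can be required.

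## Appendix

### Proof of Theorems

Code $y$ as $+1$ and $y'$ as $-1$. The indicator of a complier is $(1+Y_x)(1-Y_{x'})/4$. Therefore

$$f(c)=f_0(c)-\frac{\sigma}{4}E[Y_xY_{x'}|c],\tag{1}$$

where $f_0(c)$ is determined by the data.

Let $\Pi$ be the set of couplings of $P(Z|x)$ and $P(Z|x')$. Let $s$ be the sign of $\sigma$, and let $T$ be uniform on $[0,1]$. Define $\pm1$-valued functions by

$$\begin{aligned}
A_{c,T}(z)=1&\iff T\le P(Y=1|x,z,c),\\
A'_{c,T}(z)=1&\iff T\le P(sY=1|x',z,c).
\end{aligned}$$

For $\pi\in\Pi$, put

$$g_c(\pi)=\sum_{z,z'}\pi(z,z')\,E_T[A_{c,T}(z)A'_{c,T}(z')].$$

The first lemma is the usual reduction to a transport problem, with one coupling serving all populations.

**Lemma 6.** *In diagram (a), or (b) with $\sigma>0$,*

$$B(w)=\sum_cw(c)f_0(c)-\frac{|\sigma|}{4}\max_{\pi\in\Pi}\sum_cw(c)g_c(\pi).\tag{2}$$

*Moreover, $B_*=\min_{\text{models}}\max_cf(c)$.*

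*Proof.* In any model, $(Z_x,Z_{x'})$ is a function of the exogenous variable $U_Z$. It is therefore independent of $(C,U_Y)$ and has some law $\pi\in\Pi$. Thus

$$sE[Y_xY_{x'}|c]=\sum_{z,z'}\pi(z,z')\,E[Y_{x,z}\cdot sY_{x',z'}\,|\,c].$$

For two signs with fixed margins, the expected product is largest when both are thresholds of one uniform variable. By (1), $f(c)\ge f_0(c)-|\sigma|g_c(\pi)/4$ for all $c$.

Conversely, given $\pi\in\Pi$, let $U_Z=(Z_x,Z_{x'})$ have law $\pi$ and let $U_Y=T$. Set $Y=A_{C,T}(Z)$ under $x$ and $Y=sA'_{C,T}(Z)$ under $x'$. This model gives equality for all $c$ at once. In diagram (b) with $s=1$ we have $A=A'$, so the model has no arrow $X\to Y$.

This proves (2). The last assertion follows from the minimax theorem, because $\sum_cw(c)\big(f_0(c)-|\sigma|g_c(\pi)/4\big)$ is affine in each of $w$ and $\pi$. ∎

For $0<r<1$, write

$$\lambda=\operatorname{artanh}r,\qquad \mu=\lambda-r>0,\qquad \nu=-\tfrac12\ln(1-r^2).$$

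Then $\Psi(r)=r\lambda-\nu$. For a law $P$ of $(a,b)\in\{\pm1\}^2$, let $\kappa(P)=E_P[ab]$, and let $P^\otimes$ be the product of its margins.

**Lemma 7.** *If $P$ and $Q$ are laws on $\{\pm1\}^2$ with the same margins, then*

$$\lambda\,\kappa(P)\le \mathrm{KL}(P\|Q)+\nu+r\,\kappa(Q)+\mu\,\kappa(P^\otimes).$$

*Proof.* We may assume the divergence is finite. Put

$$J=r\big(\kappa(P)-\kappa(Q)\big)-\mathrm{KL}(P\|Q),\qquad \Gamma=\kappa(P)-\kappa(P^\otimes).$$

The claim is $J+\mu\Gamma\le\nu$.

The function $\phi(v)=v-1-\ln v$ is nonnegative and satisfies $\phi(1\pm r)=\nu\mp\mu$. In particular $\mu\le\nu$.

Let $h=P(a\ne b)$. Exchanging the coordinates if necessary, write $P_{+-}=h(1+u)/2$ and $P_{-+}=h(1-u)/2$ with $0\le u\le1$. Then

$$\Gamma=4(P_{++}P_{--}-P_{+-}P_{-+})\le(1-h)^2-h^2(1-u^2)=1-2h+h^2u^2.\tag{3}$$

*Case 1: $\mu h\ge r^2/2$.* By Pinsker's inequality,

$$J\le r\|P-Q\|_1-\tfrac12\|P-Q\|_1^2\le r^2/2.$$

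By (3), $\Gamma\le1-h$. Hence $J+\mu\Gamma\le r^2/2+\mu-\mu h\le\mu\le\nu$.

*Case 2: $\mu h<r^2/2$.* Put $v=ru$, and define a positive function $G$ by

$$G_{++}=G_{--}=1+r,\quad G_{+-}=(1-r)(1+v),\quad G_{-+}=(1-r)(1-v).$$

Since the margins agree, $P(a,b)-Q(a,b)=\tau ab$ for some number $\tau$. Therefore

$$E_PG-E_QG=4r\tau=r\big(\kappa(P)-\kappa(Q)\big).$$

Also $\mathrm{KL}(P\|Q)\ge E_P\ln G-\ln E_QG\ge E_P\ln G+1-E_QG$. Together these give

$$J\le E_P\,\phi(G)=(1-h)(\nu-\mu)+h(\nu+\mu)+h\Delta,$$

where

$$\begin{aligned}
\Delta&=(1-r)uv-\frac{1+u}{2}\ln(1+v)-\frac{1-u}{2}\ln(1-v)\\
&=-\Psi(v)-(u-v)(\operatorname{artanh}v-v)\ \le\ -\frac{r^2u^2}{2}.
\end{aligned}$$

Adding $\mu$ times (3), we obtain

$$J+\mu\Gamma\le\nu-hu^2\left(\frac{r^2}{2}-\mu h\right)\le\nu.\qquad∎$$

**Proof of Theorem 1.** The function $B$ is concave and $E\hat w=w$, which gives the first inequality.

Let $S=(c_1,\dots,c_d)$ be the draws, and choose $\pi_S\in\Pi$ maximizing $\sum_ig_{c_i}(\pi)$. Given $S$, draw $V=(V_1,V_2)$ from $\pi_S$. The margins of $\pi_S$ do not depend on $S$, so each of $V_1$ and $V_2$ is separately independent of $S$. Hence the mutual information $I(S;V)=I(S;V_2|V_1)$ is at most the entropy of $V_2$. By symmetry, $I(S;V)\le H$.

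Let $i$ be a uniform index independent of $(S,V)$. Since the draws are independent,

$$I(c_i;V)\le\frac1d\sum_{j=1}^dI(c_j;V)\le\frac{I(S;V)}{d}\le\frac Hd.$$

Let $\bar\pi$ be the law of $V$, and let $\pi_c$ be its law given $c_i=c$. Both are mixtures of the $\pi_S$, so both belong to $\Pi$. The last display says

$$\sum_cw(c)\,\mathrm{KL}(\pi_c\|\bar\pi)\le H/d.\tag{4}$$

Since $g_c$ is linear,

$$E\max_{\pi\in\Pi}\sum_c\hat w(c)g_c(\pi)=E\,g_{c_i}(\pi_S)=\sum_cw(c)g_c(\pi_c).\tag{5}$$

Let $\pi^\otimes\in\Pi$ be the independent coupling. Fix $0<r<1$, and put $\pi^*=(r\bar\pi+\mu\pi^\otimes)/\lambda\in\Pi$.

For fixed $c$ and $T$, let $P$ and $Q$ be the images of $\pi_c$ and $\bar\pi$ under the map $(z,z')\mapsto(A_{c,T}(z),A'_{c,T}(z'))$. They have the same margins, and $P^\otimes$ is the image of $\pi^\otimes$. By data processing, $\mathrm{KL}(P\|Q)\le\mathrm{KL}(\pi_c\|\bar\pi)$. Applying Lemma 7 and averaging over $T$ gives

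$$\lambda\,g_c(\pi_c)\le\mathrm{KL}(\pi_c\|\bar\pi)+\nu+\lambda\,g_c(\pi^*).$$

The coupling $\pi^*$ does not depend on $c$. Averaging over $w$ and using (2), (4) and (5), we get

$$B(w)-E\,B(\hat w)\le\frac{|\sigma|}{4}\cdot\frac{H/d+\nu}{\lambda}.$$

If $0<H/d<\ln2$, take $r=\rho(H/d)$. Then $H/d+\nu=r\lambda$, so the last fraction equals $r$. If $H=0$, the fraction tends to $0$ as $r\to0$. If $H/d\ge\ln2$, it tends to $1$ as $r\to1$, because $\lambda\to\infty$ and $\lambda-\nu=\ln(1+r)$.

Finally, $B(\hat w)\le B_d$ always holds. Maximizing over $w$ gives the bound on $B_*-B_d$. ∎

**Proof of Theorem 2.** We use a random code, as in the achievability proof of the rate–distortion theorem. Fix $r_1$ with $r<r_1<\rho(t)$, so that $\Psi(r_1)<t$. Decrease $\eta$ if necessary so that $4\eta\le r_1-r$.

Put $m=d^2$ and $n=\lfloor e^{td}/4\rfloor$. Draw independent uniform signs $a_c(i)$ and $b_c(j)$ for $c\le m$ and $i,j\le n$.

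*Step 1: all populations together.* By Hoeffding's inequality,

$$\left|\frac1m\sum_ca_c(i)b_c(j)\right|\le\eta\quad\text{for all }i,j,\tag{6}$$

except with probability at most $2n^2e^{-\eta^2d^2/2}=o(1)$.

*Step 2: any $d$ populations.* Put $\ell=\lfloor(1-r_1)d/2\rfloor$. For a set $S$ of $d$ populations and signs $(s_c)_{c\in S}$, form a bipartite graph that joins $i$ to $j$ when $s_ca_c(i)b_c(j)=-1$ for exactly $\ell$ members of $S$. By Stirling's formula, an edge has probability

$$p=\binom d\ell2^{-d}=e^{-d\Psi(r_1)+o(d)}.$$

Thus $np$ grows exponentially in $d$.

Conditional on the signs of a vertex, its degree is $\mathrm{Bin}(n,p)$. Likewise, for fixed $i$ and $c\in S$, the number of neighbors $j$ with $s_ca_c(i)b_c(j)=1$ is $\mathrm{Bin}(n,p(1-\ell/d))$. We require every degree to be at most $(1+\eta)np$, and each of the latter counts to be at least $(1-\eta)np(1-\ell/d)$.

By Chernoff's bounds, each requirement fails with probability at most $e^{-\eta^2np/4}$. Over all sets and sign patterns there are at most $(2m)^d(d+2)n=e^{O(d\ln d)}$ requirements. For large $d$, we can therefore fix $a$ and $b$ satisfying all of them together with (6).

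Give each edge of one such graph mass $1/((1+\eta)n^2p)$. Every vertex receives mass at most $1/n$. Adding the normalized product of the two vectors of deficits completes this to a coupling of two uniform indices $(i,j)$. Under this coupling, for every $c\in S$,

$$P\big(s_ca_c(i)b_c(j)=1\big)\ge\frac{1-\eta}{1+\eta}\left(1-\frac\ell d\right)\ge\frac{1+r_1}{2}-2\eta.$$

Hence

$$s_c\,E[a_c(i)b_c(j)]\ge r_1-4\eta\ge r\quad\text{for all }c\in S.\tag{7}$$

*Step 3: the data.* The mediator uses $4n\le k$ values. Under $x$ it is uniform on the triples $(1,i,\omega)$, and under $x'$ it is uniform on the triples $(0,j,\omega')$, where $\omega,\omega'\in\{\pm1\}$. In population $c$, whatever the treatment, the outcome is $\omega a_c(i)$ at $(1,i,\omega)$ and $\omega'b_c(j)$ at $(0,j,\omega')$. Take $C$ and $X$ to be independent and uniform.

These data fit both (a) and (b), and $P(y_x|c)=P(y_{x'}|c)=\frac12$. Every $\pi\in\Pi$ arises in a model, and in every model with coupling $\pi$,

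$$\mathrm{PNS}(c)=\frac{1-v_c}{4},\qquad v_c=E_\pi[\omega\omega'a_c(i)b_c(j)].$$

For part 1, take $i,j,\omega$ independent and uniform, and set $\omega'=\pm\omega a_c(i)b_c(j)$. This gives $v_c=\pm1$.

For part 2, the attainable vectors $(v_c)_{c\in S}$ form a compact convex set. Given $\xi\in\mathbb R^S$, choose signs with $s_c\xi_c=|\xi_c|$. Use the coupling in (7), with $\omega=\omega'$ an independent uniform sign. Then $\sum_c\xi_cv_c\ge r\|\xi\|_1$. Thus no hyperplane separates a point of $[-r,r]^S$ from the attainable set, and the set contains this cube.

Part 3 follows from (6).

Finally, $W(c)$ is a constant $W$. Part 2 gives $B_d\le W+\sigma/4-|\sigma|r/4$, and part 3 gives $B_*\ge W+\sigma/4-|\sigma|\eta$. ∎

**Proof of Corollary 3.** For $k\ge2$, Theorem 1 gives $D(k,\varepsilon)\le\lceil\ln k/\Psi(\varepsilon)\rceil$.

For any $t>\Psi(\varepsilon)$ we have $\rho(t)>\varepsilon$. Apply Theorem 2 with $d=\lfloor(\ln k)/t\rfloor$ and with $r,\eta$ satisfying $r-4\eta>\varepsilon$. Since $B_d$ is nondecreasing in $d$, we get $D(k,\varepsilon)>\lfloor(\ln k)/t\rfloor$ for large $k$. Let $t$ decrease to $\Psi(\varepsilon)$. ∎

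The remaining proofs use a standard consequence of Hoeffding's lemma. For a finite family $\mathcal F$ of $[0,1]$-valued functions of $c$,

$$E\max_{F\in\mathcal F}\sum_c\big(\hat w(c)-w(c)\big)F(c)\le\sqrt{\frac{\ln|\mathcal F|}{2d}}.\tag{8}$$

**Proof of Theorem 4.** *Upper bound.* The benefits in a model are determined by a mediator coupling $\pi_c$ for each population and by one law $Q$ of $(Y_z)_z$ with margins $q_z=P(y|z)$. All such choices are realizable. Put

$$M_c(Q)=\max_{\pi_c}\sum_{z,z'}\pi_c(z,z')\,Q(Y_z=1,Y_{z'}=-1).$$

Since $\sigma<0$,

$$B(w)=\sum_cw(c)W(c)-|\sigma|\max_Q\sum_cw(c)M_c(Q).$$

Let $Q_0$ make the $Y_z$ independent. The inequality $\min(u,v)-uv\le\frac14$ on $[0,1]^2$ gives $M_c(Q_0)\ge M_c(Q)-\frac14$ for all $c$ and $Q$. Hence $B_*-B_1\le|\sigma|/4$. This also settles the case $d<k$, so assume $d\ge k$.

To each list of $N$ vectors in $\{\pm1\}^k$, associate a law $Q'$ as follows. Let $\hat q_z$ be the frequency of $+1$ in coordinate $z$. Draw a vector uniformly from the list, and correct each margin to $q_z$ by flipping coordinate $z$ on an event of probability $|\hat q_z-q_z|$. This defines at most $2^{kN}$ admissible laws.

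If the list consists of independent draws from $Q$, then $E|\hat q_z-q_z|\le1/(2\sqrt N)$. Keeping each $\pi_c$ fixed shows that $E\,M_c(Q')\ge M_c(Q)-1/\sqrt N$. For every selection, restricting the maximum to the laws $Q'$ therefore costs at most $1/\sqrt N$. By (8),

$$B(w)-E\,B(\hat w)\le|\sigma|\left(\frac1{\sqrt N}+\sqrt{\frac{kN\ln2}{2d}}\right).$$

With $N=\lceil\sqrt{d/k}\,\rceil\le2\sqrt{d/k}$, this is at most $2|\sigma|(k/d)^{1/4}$.

*Lower bound.* Choose $\eta>0$ with $\frac14-2\eta>\varepsilon/4$. Put

$$K=\lceil\eta^{-2}\rceil,\qquad L=\lceil\eta^{-1}\rceil,\qquad \alpha=(2e^2K)^{-L}.$$

Draw $Kk$ independent uniform ordered pairs of mediator values, and regard them as the edges of a multigraph. A fixed cut contains each edge with probability at most $\frac12$. By Hoeffding's inequality, every cut contains at most a fraction $\frac12+\eta$ of the edges, except with probability at most $(2/e^2)^k$.

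Call a set of $j$ edges *dense* if $1\le j\le\alpha k$ and it touches at most $v=j-\lfloor j/L\rfloor$ vertices. The expected number of dense sets of size $j$ is at most

$$\binom{Kk}{j}\binom kv\left(\frac vk\right)^{2j}\le(e^2K)^j\left(\frac vk\right)^{j-v}\le(e^2K)^j\alpha^{j/L-1}=\frac{2^{-j}}{\alpha}.$$

The expected number of edges belonging to dense sets is thus at most $2/\alpha$. With probability at least $\frac12$, there are at most $4/\alpha$ such edges. Delete them. For large $k$ we obtain a graph with no dense set, in which every cut contains at most a fraction $\frac12+2\eta$ of the edges.

Make each edge $(z,z')$ a population with $Z_x=z$ and $Z_{x'}=z'$, and set every $q_z=\frac12$. Then $W(c)$ is constant and $\mathrm{PNS}(c)=\frac12P(Y_z\ne Y_{z'})$. Each realization of $(Y_z)_z$ is a cut, so the uniform selection has average PNS at most $\frac14+\eta$ in every model.

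Now let $w$ be supported on at most $\alpha k$ edges. Any connected set of $j$ of them touches at least $j-\lfloor j/L\rfloor+1$ vertices. Summing over components, any $j$ of them have a spanning forest with at least $(1-1/L)j$ edges.

Process the edges in decreasing order of weight, keeping each one that closes no cycle. At least $(1-1/L)j$ of the first $j$ edges are kept, for every $j$. By summation by parts, the resulting forest has weight at least $1-1/L$.

Color the vertices with signs so that every forest edge is cut, and multiply all colors by one fair sign. This is an admissible law of $(Y_z)_z$, and under it $\sum_cw(c)\mathrm{PNS}(c)\ge\frac12-\eta$. Therefore $B_*-B_d\ge|\sigma|(\frac14-2\eta)>\varepsilon|\sigma|/4$ whenever $d\le\alpha k$. ∎

**Proof of Proposition 5.** If one model minimizes every $f(c)$ simultaneously, then $B_*=B_1$. This accounts for the entries equal to $1$:

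- If $C$ points to both $Z$ and $Y$, both mechanisms can be chosen separately in each population.
- If $C$ points to neither, $f(c)$ does not depend on $c$.
- Suppose $C$ points to $Z$ only, and the mediator is partial or $\sigma>0$. The threshold mechanism of Lemma 6 then does not depend on $c$, and it is worst for every coupling. The couplings can be chosen separately.

Corollary 3 and Theorem 4 give two further entries.

The last entry is diagram (b) with $\sigma<0$. The lower bound in Corollary 3 uses only Theorem 2, so it applies here too. For the upper bound, the largest $\mathrm{PNS}(c)$ attainable with a given $\pi\in\Pi$ is a maximum of linear functions of $\pi$, and these maxima can be attained in all populations at once. Any weighted average of them is convex, so it is maximized at a vertex of $\Pi$. Each vertex is determined by a spanning tree of $K_{k,k}$, and there are $k^{2k-2}$ such trees. Inequality (8) now gives $B_*-B_d\le|\sigma|\sqrt{k\ln k/d}$. ∎

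### Calculation in the Example

The couplings of the mediator have one parameter $u\in[0,\frac14]$:

| | $Z_{x'}$ low | $Z_{x'}$ high |
|---|---|---|
| $Z_x$ low | $\frac12-u$ | $\frac14+u$ |
| $Z_x$ high | $u$ | $\frac14-u$ |

A treated patient recovers exactly when $Z_x$ is low. Hence, in every model,

$$\begin{aligned}
\mathrm{PNS}(c_1)&=0.4\left(\tfrac12-u\right)+\left(\tfrac14+u\right)=0.45+0.6u,\\
\mathrm{PNS}(c_2)&=\left(\tfrac12-u\right)+0.4\left(\tfrac14+u\right)=0.6-0.6u.
\end{aligned}$$

Thus $f(c_1)=-0.1+1.2u$ and $f(c_2)=0.2-1.2u$. Each ranges over $[-0.1,0.2]$, and their average is $0.05$.

In both groups, $P(y_x|c)=0.75$ and $P(y_{x'}|c)=0.3$. Without confounding, the Tian–Pearl bounds on PNS are $[0.45,0.7]$. The additional term in Li and Pearl's partial mediator theorem equals $0.4\times0.5+1\times0.5=0.7$. Their bounds on $f(c)$ are therefore $[-0.1,0.4]$.
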